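# A Constant-Factor Approximation for $k$-Means with Lower and Upper Bounds on Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time algorithm for the $k$-means problem in which there must be exactly $k$ clusters, each of size between $L$ and $U$. Its approximation ratio is an absolute constant. The numbers $k,L,U$ and the dimension are part of the input, and no constraint is violated. The result covers $c$-balanced $k$-means for every $c\ge1$, as well as uniform capacitated $k$-means. It also holds for metric $k$-median with the same constraints.

## 1. Introduction

The $k$-means cost of a partition of $P\subseteq\mathbb R^d$ is the sum of the squared distances from the points to the centroids of their clusters. Many applications also restrict the sizes of the clusters.

**Definition 1.** Given $n$ rational points and positive integers $k,L,U$ with $kL\le n\le kU$, the *size-bounded $k$-means problem* asks for a cheapest partition into exactly $k$ clusters whose sizes all lie in $[L,U]$.

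Ding and Xu [15] gave an approximation scheme for constrained $k$-means with fixed $k$. Bhattacharya, Jaiswal and Kumar [5] reduced its dependence on $k$ and $\epsilon$ to $2^{\tilde O(k/\epsilon)}$. Feng and Fu [16] saved a further factor $k^{\Omega(1/\epsilon)}$. They also defined *$c$-balanced $k$-means*, where any two cluster sizes are within a factor $c$, and proved it NP-hard already for $c=1$ and $k=2$.

Such speedups cannot reach polynomial time. Ordinary $k$-means is APX-hard [4], and there are conditional lower bounds of $2^{(k/\epsilon)^{1-o(1)}}$ [12, 21]. For large $k$, the question is therefore whether size bounds allow any constant ratio.

Lloyd's method extends to size bounds [6], but has no such guarantee. Lower bounds alone admit a constant ratio in facility location [26]. Upper bounds are harder. For capacitated $k$-median, constant ratios are known if the capacities [7, 9, 14] or the number of centers [22] may be exceeded. Doubling metrics admit a quasi-polynomial time scheme [11]. The closest recent work is by Dai and Li [13], and by Cheng, Mo and Ding [10], who treat capacitated $k$-means with $(1+\epsilon)k$ centers. Both list a constant ratio without violation as open, even for $k$-median with upper bounds only.

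This paper gives a constant ratio for $k$-means under both bounds at once, with no violation (Theorem 25). The constant and the degree of the running time are very large, and we do not optimize them.

Section 2 collects tools, and Section 3 outlines the method. Sections 4 and 5 solve a metric transport problem, first with fixed weights and then with weights chosen from intervals. Section 6 applies it to $k$-means.

## 2. Preliminaries

Let $(V,c)$ be a finite metric space. Closed and open balls are written $B(v,r)$ and $B^\circ(v,r)$. For a vector $a$ on $V$, put $a(S)=\sum_{v\in S}a_v$. The vectors $|a|,a^+,a^-$ are taken coordinatewise, and $\delta_v$ is a unit vector.

**Definition 2.**

- A *flow* $f$ is an antisymmetric function on pairs. Its net outflow at $v$ is $\partial f(v)$, and its cost is $c(f)=\sum_e c_e|f_e|$.
- If $a(V)$ is an integer, a *modular flow* for $a$ is a flow $f$ such that $a-\partial f$ is integral. Its minimum cost is $M(a)$.
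- A *block* is a nonnegative vector of sum 1 together with a center in $V$. Its cost is that of moving the vector to the center.

Note that $M(a\pm a')\le M(a)+M(a')$. We freely use duality and integrality of minimum cost flows. In particular, the cheapest flow with $\partial f=\mu$ costs $\max\langle\mu,\psi\rangle$ over 1-Lipschitz $\psi$, and a basic solution is supported on a forest.

In Sections 4 and 5, points at distance zero are merged and the metric is scaled so that distinct points are at distance at least 1. The finite input weights there are polynomially bounded rationals.

Cost bounds such as $\Phi$ below are *guessed*: we try all powers of two in a range with polynomially many bits. A procedure that tries several options passes on all its results, and the cheapest feasible result is kept at the end. Such choices are nested only to constant depth. An optimum of zero is found by the smallest guess, because positive costs are bounded below by an inverse exponential.

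The first lemma is the usual filtering step [9, 23].

**Lemma 3.** *Given radii $\rho_v\ge0$, we can select points so that any two selected points $u,v$ are more than $2\max(\rho_u,\rho_v)$ apart, and every $v$ is within $2\rho_v$ of a selected $u$ with $\rho_u\le\rho_v$. If all points move to the nearest selected point, then $u$ receives all of $B(u,\rho_u)$.*

**Proof.** Scan by increasing radius. Select $v$ unless a selected point lies within $2\rho_v$. ∎

**Lemma 4.** *Let $z=\mu-\partial f$ be integral. There is an integral $z'$ with $\|z'\|_1\le\|\mu\|_1+2$ such that $z-z'=\partial g$ for a flow with $c(g)\le c(f)$. If $\mu\ge0$, then $\mu$ splits into blocks of total cost at most $2c(f)$.*

**Proof.** The flow $f$ gives a transport from $\mu^++z^-$ to $\mu^-+z^+$ of cost at most $c(f)$. The amount $t$ sent from $z^-$ to $z^+$ is at least $z^+(V)-\mu^+(V)$ and at least $z^-(V)-\mu^-(V)$. By integrality, $\lfloor t\rfloor$ negative units of $z$ can be matched to positive units at no greater cost. Cancel them to obtain $z'$. If $\mu\ge0$, then $t=z^-(V)$, so $z'\ge0$. Transporting $\mu$ to $z'$ gives the blocks. ∎

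**Lemma 5.** *Let $0<\Phi_0\le\Phi_1\le\cdots$ end with the value $\infty$, and let $C>0$. Let $T$ be the last index with $\Phi_T\le e^C\Phi_0$. Then some $i\le T$ satisfies $C\Phi_i/(\Phi_{i+1}-\Phi_i)<T+1$.*

**Proof.** Otherwise $\Phi_{T+1}\le(1+\frac{C}{T+1})^{T+1}\Phi_0\le e^C\Phi_0$. ∎

**Theorem 6** (Pál, Tardos and Wexler [24]). *Metric facility location with arbitrary opening costs, arbitrary hard capacities and splittable demands has a deterministic polynomial time $(9+\epsilon)$-approximation.*

## 3. Overview of Our Method

Give each point a weight in $[1/U,1/L]$. A block then contains between $L$ and $U$ points, fractionally. So we want weights $a$ of total $k$ with $M(a)$ small.

Section 4 approximates $M(a)$ for fixed weights. Where the fractional parts are sparse at all scales, rounding them to the nearest integers is nearly optimal (Lemma 7). Elsewhere we grow regions, connect them and contract them. The growth resembles that of Goemans and Williamson [17], and Lemma 7 is modeled on the ball construction for vortices [20, 25]. Region boundaries must avoid the optimal flow. We locate that flow by the round-or-cut method, used for capacities in [1, 22].

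Section 5 lets the weights vary. A suitable reference solution differs from a fixed vector by weight at most 1 in every ball of a certain radius. Section 4 then reduces the instance to small cells, which we solve by enumeration, and a sparse remainder, which is a facility location problem. This may miss the required number of blocks. By Lemma 5, the reference can be chosen so that the error is at most the number of further cheap blocks, and a greedy step then removes it.

Section 6 treats squared distances. A flow along a path can be imitated by shifting points one step each, provided there are enough points along the path. We arrange that there are.

## 4. Approximation Algorithm for Fixed Weights

Fix a vector $b$ whose sum is an integer. We approximate $M(b)$.

### 4.1. Setting Parameters

Put $\theta=1/72$. A second constant $\tau>0$ is fixed in Lemma 10.

For a vector $m$ on a finite metric space with metric $D$, define
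$$W(v,r)=\max\{\langle m,\psi\rangle:\ \psi\text{ is 1-Lipschitz},\ |\psi|\le(r-D(\cdot,v))^+\}.$$
We call $v$ *light up to $R$* if $W(v,r)\le\theta r$ for all $r\le R$. For a 1-Lipschitz $q\ge0$, put
$$D_q(f)=\sum_{\{u,v\}}|f_{uv}|\min\{D(u,v),\,q(u)+q(v)\}.$$

For integral $z$, let $N(z)$ be the maximum of $\langle z,\psi\rangle$ over 1-Lipschitz $\psi$ with $0\le\psi\le q$. By duality, $N(z)$ is the least cost of pairing positive units of $z$ with distinct negative units. A pair costs its distance, and an unpaired positive unit at $v$ costs $q(v)$.

**Lemma 7.** *Suppose every $v$ is light up to $3q(v)$, and let $z$ be integral.*

1. *If $z\le m-\partial f$, then $N(z)\le6D_q(f)$.*
2. *If $z=m-\partial f$, and $\psi$ is 1-Lipschitz with $|\psi|\le q$, then $\langle z,\psi\rangle\le12D_q(f)$ and $\langle m,\psi\rangle\le13D_q(f)$.*

**Proof.** Take an optimal pairing and an optimal $\psi$ for $N=N(z)$. By complementary slackness, $\psi(u)-\psi(u')=D(u,u')$ on each pair, where $u$ is positive. Also $\psi=q$ at unpaired positive units, and $\psi=0$ at unpaired negative units.

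Consider walks of the following kind. An ordinary step costs twice its length. A jump along a pair, from its positive to its negative end, is free. The walk may stop at any $v$ and pay $\psi(v)$, or stop at an unpaired positive unit and pay nothing. Let $\psi'(u)$ be the cheapest walk from $u$.

Then $\psi'$ is 2-Lipschitz and $0\le\psi'\le\psi$. So $h=\psi-\psi'$ is 3-Lipschitz and $0\le h\le q$. We have $\psi'(u)\le\psi'(u')$ on pairs, and $\psi'=0$ at unpaired units. Hence $\langle z,h\rangle\ge N$.

Place the cost of each pair, and of each unpaired positive unit, as a mass at its positive point. The total mass is $N$.

Suppose $h(u)>0$, and take a cheapest walk from $u$ that repeats no jump. Let $F$ be its ordinary length and $J$ the length of its jumps, where a free stop at $v$ counts as a last jump of length $q(v)$. Then $h(u)\le J-F$ and $2F\le q(u)$. Put $\rho_u=\min(F+J,q(u))$, so that $\rho_u\ge h(u)$ and $\rho_u\ge2F$. The jumps that begin within the first $\rho_u$ units of the walk have total length at least $\rho_u-F$. Thus $B(u,\rho_u)$ has mass at least $\rho_u/2$.

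Choose disjoint balls $B(u_i,\rho_i)$ among these, greedily by decreasing radius. Then $\sum\rho_i\le2N$. Every $u$ with $h(u)>0$ is within $2\rho_i$ of some $u_i$ with $\rho_i\ge\rho_u$. So $h\le\max_iC_i$, where $C_i=(3\rho_i-D(\cdot,u_i))^+$.

With the empty maximum equal to 0, write $h=\sum_i h_i$, where
$$h_i=\min\Big(h,\max_{j\le i}C_j\Big)-\min\Big(h,\max_{j<i}C_j\Big).$$
Each $h_i$ is 6-Lipschitz and $0\le h_i\le C_i$. Lightness gives $\langle m,h\rangle\le\sum18\theta\rho_i\le N/2$. Therefore
$$N\le\langle z,h\rangle\le N/2+3D_q(f),$$
which proves Statement 1. For Statement 2, apply it to $(z,m,f)$ and to $(-z,-m,-f)$, and split $\psi=\psi^+-\psi^-$. ∎

### 4.2. Algorithm Description

The algorithm receives a vector $x\ge0$ on the pairs of $V$. It *buys* some pairs, on which flow is afterwards free. It keeps a partition of $V$ into *nodes*.

A node $u$ has a root $o_u$, a radius $r_u\in\{0,8,8^2,\dots\}$, and a residue $m_u\in[-\frac12,\frac12]$ congruent to $b(u)$ modulo 1. When bought pairs have length zero, every point of $u$ is within $r_u$ of $o_u$. Initially the nodes are singletons of radius 0.

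We also keep a flow $g$ such that $b-\partial g-\sum m_u\delta_{o_u}$ is integral. Its cost outside the bought pairs is the *rent*. At the end all residues vanish. Reducing $g$ modulo 1 on the bought pairs then gives a modular flow of cost at most the rent plus the purchases.

Let $c(u,v)$ be the least distance between points of the nodes $u$ and $v$. We use two shortest path metrics.

- $D$ has edge lengths $c(u,v)+r_u+r_v$. Moving a unit between two roots costs at most their $D$-distance in rent.
- For a *level* $t\in\{1,8,8^2,\dots\}$, the metric $d_t$ has edge lengths $c(u,v)$ and uses only *visible* nodes, namely those with $r_u\le t$. Other nodes are at distance $\infty$.

Lipschitz constants and $W$ refer to $D$. For a set $K$ of visible nodes, $\min(d_t(\cdot,K),8t)$ is 1-Lipschitz, because invisible nodes have radius at least $8t$.

A visible node $v$ is *heavy at level $t$* if $W(v,t/2)>\theta t/16$. A visible node that is not heavy at any level up to $t$ is light up to $t/2$. Indeed, consecutive levels differ by a factor 8, and $W(v,r)=|m_v|r$ for $r\le\max(1,r_v)/2$.

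**Algorithm** Merge$(x)$

*Input:* the current nodes and $x$.

*Output:* a set $T$ of nodes, which is merged into one node.

1. Start with no regions. For $t=1,8,64,\dots$, run lines 2–6.
2. Choose a maximal set of nodes, called *seeds*, that are heavy at level $t$ and at $D$-distance at least $t$ from one another and from all regions. Each region is a *group*. Each seed is a group and is its own *core*.
3. While two groups are within $d_t$-distance $10t$, take a closest pair and a shortest path between them. Unite the two groups and the inner nodes of the path. The new core consists of the two cores and these inner nodes, connected along the path.
4. For each group $K$, put $\sigma=d_t(\cdot,K)$ and $p_K=\max\{0,\min\{\sigma-t,\ t,\ 5t-\sigma\}\}$. Let $E_\xi$ be the set of pairs joining a node with $\sigma\le\xi$ to a visible node with $\sigma>\xi$. Compute
$$X_K=\int_{3t}^{4t}x(E_\xi)\,d\xi,\qquad Y_K=\max\{\langle m,\psi\rangle:\psi\text{ is 1-Lipschitz},\ |\psi|\le p_K\}.$$
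5. If some group $K$ has $X_K\le\tau t$ and $Y_K\le t$, choose $\xi\in[3t,4t]$ as in Lemma 9. Put $T=\{\sigma\le\xi\}$, call Extend$(K,T)$, and go to line 7.
6. Otherwise call Extend$(K,\{\sigma\le5t\})$ for every group. These disjoint sets, with their cores, are the new *regions*.
7. Buy the connections of the core of $T$. Move the residues of $T$ to the core by a cheapest flow. Replace $T$ by one node of radius $8t$, rooted at a root in the core.

**End of Algorithm**

Extend$(K,A)$ handles each $u\in A\setminus K$ in turn. It follows a shortest $d_t$-path from $u$ to $K$ until the first node $w$ that lies in $K$ or in the core. If the nodes before $w$ have total radius at least $t$, it adds them to the core, connected along the path.

We call Merge repeatedly. Let $\Delta$ be the current $D$-diameter. If only one node remains, we are done. If no seed appears up to the first level $t\ge6\Delta$, we cancel all residues by a cheapest flow and stop. In this case the residues sum to zero, since otherwise $W(v,3\Delta)\ge2\Delta$ would contradict lightness.

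Once a seed appears, the call reaches line 7. Indeed, at a level $t\ge\max c_e$ all nodes are visible and have $\sigma\le t$, so they are all merged. Every call increases the radius at some point of $V$. Hence there are $O(|V|(1+\log\max c_e))$ calls.

### 4.3. Analysis

A seed of level $t$, or a group that passes line 6 at level $t$, is a *certificate of value $t$*. It has type X if it is a group with $X_K>\tau t$, and type Y otherwise. In each call we count only the certificates contained in the output $T$.

**Lemma 8.** *Each call has the following properties.*

1. *A node $u$ that first enters a region, or $T$, at level $t$ satisfies $D(u,\mathrm{core})+r_u\le8t$ from then on.*
2. *A node heavy at level $t$ has $\sigma<t$ for some group. If it first becomes visible at level $t$, it is a seed.*
3. *If the certificates have total value $A$, then the new radius is at most $64A$, and the purchases cost $O(A+\sum_{u\in T}r_u)$.*

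**Proof.** By induction, every node $w$ of a group of level $t$ has $D(w,\mathrm{core})+r_w\le t$. A path not added by Extend therefore gives $D(u,\mathrm{core})+r_u\le5t+2t+t$. This is Statement 1.

Statement 2 follows from maximality in line 2. A node that has just become visible is at distance at least $t$ from all other nodes.

For Statement 3, the last group contains a certificate of value $t$ or $t/8$. A join in line 3 costs at most $12t$ plus twice the radii of its inner nodes. The number of joins is less than the number of seeds and old regions involved, and each of these has a certificate of value at least $t/8$. A path added by Extend costs at most 8 times the radii of its new nodes. Every node joins the core at most once. ∎

Fix any modular flow $f^*$ for $b$, and put $x^*=|f^*|$. The induced flow on the nodes makes $m-\partial f^*$ integral. Define the *charge* of a function $p\ge0$ on the nodes by
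$$\operatorname{ch}(p)=\sum_e x^*_e\min\{c_e+r_u+r_v,\ p(u)+p(v)\},$$
where $e$ ranges over pairs whose ends lie in distinct nodes $u,v$. Then $D_q(f^*)\le\operatorname{ch}(p)$ whenever $q\le p$.

**Lemma 9.** *In a call ending at level $t$, we can choose $\xi$ so that $x(E_\xi)\le2\tau$. There are functions with values in $[0,8t]$ and supports in $T$, at most two of them nonzero at any node, with the following property. If $Q$ is their total charge, then the type Y certificates have total value $O(Q)$, and the rent of the call is $O(Q+t)$.*

**Proof.** *Seeds.* For a seed $v$ of level $t'$, take the cone $p=(t'/2-D(\cdot,v))^+$. If $v$ has just become visible, the support is $\{v\}$. Then $|m_v|>\theta/8$ and $\operatorname{ch}(p)\ge|m_v|t'/2$.

Otherwise all nodes in the support have radius at most $t'/8$ and lie outside the old regions. By Lemma 8 they are light up to $t'/16$. Lemma 7 with $q=p/24$ gives $\theta t'/16<312\operatorname{ch}(p)$.

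*Groups.* For a type Y group of level $t'$, take $p_K$. Groups are more than $10t'$ apart, so by Lemma 8 the nodes in its support are light up to $t'/2$. Lemma 7 with $q=p_K/6$ gives $t'<78\operatorname{ch}(p_K)$.

These supports are disjoint. At a fixed level, cones are disjoint and lie in $\{\sigma<t'/2\}$, while $p_K$ is supported in $\{t'<\sigma<5t'\}$. Both avoid the old regions, which contain all earlier supports.

*The cut.* For the last group, $Y_K\le t$. By duality, $m=\partial h+\mu$ with $D(h)+\sum_u p_K(u)|\mu_u|\le t$. The total of $|h|$ on edges leaving $\{\sigma\le\xi\}$ averages at most 1 over $\xi\in[3t,4t]$. Also $x(E_\xi)$ averages at most $\tau$. Choose $\xi$ so that these quantities are at most 2 and $2\tau$.

*The rent.* The rent is at most $\langle m,\psi1_T\rangle$ for some 1-Lipschitz $\psi$ that vanishes on the core. By Lemma 8 we may truncate $\psi$ so that $|\psi|\le8t$. Let $\chi$ be 1 for $\sigma\le2t$, be 0 for $\sigma\ge3t$, and be linear in between. Both $\psi\chi$ and $\psi(1-\chi)$ are 9-Lipschitz.

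Our last function is $p_0=\min\{D(\cdot,\mathrm{core}),(3t-\sigma)^+\}$. It satisfies $|\psi\chi|\le8p_0$. Suppose $p_0(u)>0$ and $u$ entered at level $t'$. Then $u$ is not a seed and $p_0(u)\le8t'$. By Lemma 8, $u$ is light up to $t'/16$. Lemma 7 with $q=p_0/384$ gives $\langle m,\psi\chi\rangle=O(\operatorname{ch}(p_0))$.

Finally, $p_K=t$ wherever $\psi(1-\chi)1_T\ne0$. Hence
$$\langle m,\psi(1-\chi)1_T\rangle\le9D(h)+2\cdot8t+8\sum_u p_K(u)|\mu_u|\le25t.\qquad∎$$

For a pair $e$, let $y_e$ be $c_e$ plus the largest radius attained by a node containing an end of $e$ while the two ends lie in different nodes.

**Lemma 10.** *For suitable absolute constants $\tau$ and $C$, the output $f$ satisfies*
$$c(f)\le C(c\cdot x+y\cdot x^*),\qquad y\cdot x\le C\,c\cdot x+\tfrac12\,y\cdot x^*.$$

**Proof.** Let $X$ and $Y$ be the total values of the two types of certificate over all calls. By Lemma 8, all radii ever created sum to at most $64(X+Y)$. Each node is merged at most once, so the purchases cost $O(X+Y)$.

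A type X certificate of level $t$ has $\tau t<\sum x_e\min(c_e,t)$, summed over the pairs in $\bigcup_{\xi\in[3t,4t]}E_\xi$. A point lies in the region of a counted certificate at most once per level, because its radius afterwards exceeds that level. If $e$ is counted at a level $t\ge c_e$, then both ends enter the region and $e$ is never counted again. So $e$ contributes at most $(1+2\cdot\frac87)c_ex_e$, and $X\le4\,c\cdot x/\tau$.

Consider the charges to $e$ in Lemma 9. A call that merges its ends charges $O(y_e)x_e^*$. A call with exactly one end in $T$ charges $O(R)x^*_e$, where $R\le y_e$ is the new radius. These radii grow geometrically for each end. Hence all charges sum to $O(y\cdot x^*)$.

It follows that $Y\le C_1\,y\cdot x^*$, with $C_1$ independent of $\tau$. By Lemma 7 with $q=\Delta$, the final cancellation costs at most $26\,y\cdot x^*$. This proves the first inequality.

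A call with new radius $R$ increases $y_e$ only for $e\in E_\xi$, because invisible nodes already have radius at least $R$. The increase is at most $R$. Thus
$$y\cdot x\le c\cdot x+128\tau(X+Y)\le513\,c\cdot x+128\tau C_1\,y\cdot x^*.$$
Take $\tau=1/(256C_1)$. ∎

**Theorem 11.** *A modular flow for $b$ of cost $O(M(b))$ can be found in deterministic polynomial time.*

**Proof.** Guess $\Phi\ge M(b)$ and let $f^*$ be optimal. Run the ellipsoid method [18] on $\{x\ge0:c\cdot x\le2\Phi\}$. At a query $x$ in this set, run the algorithm above, and stop if $c(f)\le C(2+4C)\Phi$.

Otherwise Lemma 10 gives $y\cdot x^*>4C\Phi$, and hence $y\cdot x^*>y\cdot x$. Since $y\ge0$, the cut $\{x':y\cdot x'\ge y\cdot x\}$ retains the whole box $\prod_e[x_e^*,\ x_e^*+\Phi/(|V|^2c_e)]$. This box lies in the starting set and has at least inverse exponential volume. So the method stops after polynomially many steps. ∎

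Given penalties $p\ge0$, Theorem 11 also approximates
$$\min\Big\{c(f)+\sum_vp(v)|m_v|:\ b-\partial f-m\text{ is integral}\Big\}.\tag{1}$$
To see this, add a point of weight $-b(V)$, join it to each $v$ by an edge of length $p(v)$, and take shortest paths.

## 5. Approximation Algorithm for Weights in Intervals

Each point now has an interval $[\alpha_v,\beta_v]$. A vector $a$ is *admissible* if $\alpha\le a\le\beta$.

### 5.1. Decomposition into Cells

Fix an admissible $b$. For $K\subseteq V$, a price $\ell\in(0,\infty]$ and an integer $j$, let $F_K(j)$ be the minimum of $c(g)+\ell\|e\|_1$ over the triples $(a,e,g)$ on $K$ such that

- $a$ is admissible and $\|a-b\|_1\le2$;
- $a-e-\partial g$ is integral with sum $j$.

Changing $j$ by 1 changes $F_K(j)$ by at most $\ell$.

**Lemma 12.** *We can find a triple of cost $\tilde F_K(j)=O(F_K(j))$.*

**Proof.** Let $(a^*,e^*,g^*)$ be optimal, with integral vector $z^*$. Guess $\Psi\ge F_K(j)$ within a factor 2, and use the penalty $p=\min(\ell,\Psi)$ in (1). The optimum of (1) is at most $3\Psi$. So we obtain an integral $z_0=b-m-\partial g$ with $c(g)+p\|m\|_1=O(\Psi)$.

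If $p=\ell$, take $a=b$, and let $e$ be $m$ corrected at one point to give the sum $j$. The correction is at most $\|m\|_1+2+\|e^*\|_1$, so the cost is $O(\Psi)$.

If $p<\ell$, then $\|m\|_1$ and $\|e^*\|_1$ are $O(1)$. We have
$$z^*-z_0=(a^*-b-e^*+m)-\partial(g^*-g).$$
By Lemma 4, $z^*$ can be replaced at extra cost $O(\Psi)$ by $z_0+z'$, where $\|z'\|_1=O(1)$. Enumerate $z'$ and solve a linear program for $(a,e,g)$. ∎

Let $\Lambda>0$ be 1-Lipschitz, and put $\ell=\Lambda/100$. Let $\phi\ge0$ satisfy $\phi(B^\circ(v,\Lambda(v)))\le1$ for all $v$. A *reference* is an admissible $a^*$ and a flow $f^*$ such that $z^*=a^*-\partial f^*$ is integral and
$$c(f^*)\le\Phi,\qquad|a^*-b|\big(B^\circ(v,\Lambda(v))\big)\le1\quad\text{for all }v.$$

We partition $V$ into nodes of two kinds, *thin points* and *cells*. A cell $K$ has a center $y_K$ and a price $\ell_K=\ell(y_K)$, and it lies in $B(y_K,4\ell_K)$. For a thin point $v$, put $y_v=v$.

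Let $D$ be the shortest path metric on these nodes. The length of an edge is the least distance between its two nodes, plus $\ell_K$ for each end that is a cell $K$.

Let $C_K$ be the cost of $f^*$ inside $K$, plus $\ell_K$ times the total of $|f^*|$ on the pairs leaving $K$. Then $F_K(z^*(K))\le C_K$.

**Lemma 13.** *Suppose a reference exists. We can list polynomially many partitions, each with a flow $f$ on its nodes and integers $j_v$ at its thin points, such that one of them has the following properties.*

1. *$D(f)+D(f^*)+\sum_KC_K=O(\Phi)$.*
2. *Put $m_v=b_v-\partial f(v)-j_v$. For thin $v$, the open $D$-ball of radius $\ell(v)/2$ about $v$ contains only thin points, and $|m|+\phi$ sums to at most $\theta$ on it.*

**Proof.** Let $\omega_0$ and $\omega_v$, for $v\in V$, be positive numbers with sum 1. Solve (1) with
$$p(u)=\frac{\Phi}{\omega_0}\sum_{v:\,u\in B^\circ(v,\Lambda(v))}\omega_v.$$
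The pair $(f^*,b-a^*)$ has value at most $\Phi/\omega_0$. So the answer $(f,m)$ satisfies
$$\omega_0\,c(f)/\Phi+\sum_v\omega_v|m|\big(B^\circ(v,\Lambda(v))\big)=O(1).$$

Run multiplicative weights [2] with this oracle, always mixing $\omega$ equally with uniform weights. Each of the $|V|+1$ quantities weighted above is then $O(|V|)$ in every answer. So polynomially many answers form a distribution with $\mathbb E\,c(f)=O(\Phi)$ and $\mathbb E\,|m|(B^\circ(v,\Lambda(v)))=O(1)$ for every $v$. Draw $(f,m)$ from it.

Call $v$ *thick* if $(|m|+\phi)(B(v,\ell(v)))>\theta$. Choose a maximal set of thick centers $y$ with disjoint balls $B(y,\ell(y))$. Every thick point is within $3\ell(y)$ of some center $y$.

Draw $\xi$ uniformly from $[3,4]$, as in [8]. The cell of $y$ is $B(y,\xi\ell(y))$ minus the earlier cells. All other points are thin. Delete from $f$ the pairs whose ends both lie in cells. This leaves $m$ unchanged at thin points.

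For a thin $v$ and a cell $K$, the Lipschitz condition gives $\ell(v)\le1.04(\ell_K+c(v,K))$. Hence $D(v,K)>\ell(v)/2$. Since $v$ is not thick, Statement 2 follows.

For Statement 1, consider a pair $e=\{u,v\}$. If $c_e\ge\ell(u)$, then the prices of the cells at its ends are $O(c_e)$. Otherwise, every center $y$ whose ball can reach $u$ or $v$ has $\ell(y)=\Theta(\ell(u))$ and $B(y,\ell(y))\subseteq B(u,7\ell(u))$. The number of these centers is at most $(|m|+\phi)(B(u,7\ell(u)))/\theta$, which has expectation $O(1)$. Each of their balls separates $u$ from $v$ with probability $O(c_e/\ell(u))$. This bounds the expectation of the terms involving $f^*$.

The flow $f$ is correlated with the cells, but it pays a price only on pairs with exactly one thin end. For such a pair, $\xi$ lies between the values of $\min_yc(\cdot,y)/\ell(y)$ at $u$ and $v$. Given $(f,m)$, this has probability $O(c_e/\ell(u))$. So $\mathbb E\,D(f)=O(\Phi)$.

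Finally, list all the answers and all essentially different values of $\xi$. ∎

From now on we work with this partition, and put $h=f^*-f$ on its nodes. Thus $D(h)=O(\Phi)$.

Let $q=\ell/6$ at thin points and $q=0$ at cells. This function is 1-Lipschitz for $D$. By Statement 2, Lemma 7 applies with this $q$ to every vector that is bounded by $|m|+\phi$ in absolute value at the thin points.

**Lemma 14.** *Let $G$ be a flow on the nodes and let $j_u$ be integers. Let $a^K$ be the weights in the triple for $\tilde F_K(j_K)$. We can find an admissible $a$, numbers $r_u$ and a flow $f'$ on $V$ with these properties.*

- *The vector $a-\sum r_u\delta_{y_u}-\partial f'$ is integral with sum $\sum j_u$.*
- *If $j_u+\partial G(u)\in[\alpha(u),\beta(u)]$, then $r_u=0$.*
- *$c(f')+\sum_K\ell_K(|r_K|+\|a-a^K\|_1)=O\big(D(G)+\sum_K\tilde F_K(j_K)\big)$.*

**Proof.** Let $a(u)$ be the point of $[\alpha(u),\beta(u)]$ nearest to $j_u+\partial G(u)$, and put $r_u=a(u)-j_u-\partial G(u)$. In a cell with triple $(a^K,e,g)$, reach this total by changing the entries of $a^K$ in one direction. The change and $|r_K|$ are both at most $\|e\|_1+|\partial G(K)|$.

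Use the flow $g$ in the cell, and route $e$ and the change to $y_K$. Route $G$ between the points $y_u$, at cost at most $4D(G)$. The bound follows because $\sum_K\ell_K|\partial G(K)|\le D(G)$. ∎

### 5.2. Packing a Given Number of Blocks

Let $w\ge0$. A *packing* is a family of blocks whose sum is at most $w$. A *relaxed packing* is a pair $(z,f)$ with $z$ integral and $z\le w-\partial f$. Its size is $z(V)$ and its cost is $c(f)$.

**Lemma 15.** *A relaxed packing can be turned into a packing of at least the same size and at most 4 times the cost.*

**Proof.** Keep $z$, and take a basic optimal solution of $\partial f+s=w-z$, $s\ge0$. The support of $f$ is a forest, and each tree $T$ has at most one point $v$ with $s_v>0$.

Add fake weight $\lceil s_v\rceil-s_v<1$ at $v$. By Lemma 4, the weight of $T$ splits into $z(T)+\lceil s_v\rceil$ blocks at twice the cost. If there is fake weight, take the block containing some of it whose center is nearest to $v$, and dissolve it. Its real weight suffices to replace all the other fake weight. Sending this real weight through its old center and $v$ at most doubles the cost. At least $z(T)$ blocks remain. ∎

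The next lemma adapts the local search analysis of [3, 19].

**Lemma 16.** *Let $m$ be a vector on a finite metric space, and let $\pi\ge0$. Define*
$$\Gamma(H)=\min\{D(g):\partial g(u)\le m_u\text{ for }u\notin H\}+\sum_{u\notin H}\pi_u.$$
*Over the sets $H$ of a given size $\kappa$, the minimum of $\Gamma$ can be approximated within a factor 10.*

**Proof.** Assume $\kappa\ge1$. Negative entries of $m$ are demands, positive entries are free limited supplies, and the members of $H$ have unlimited supply. Swap one member of $H$ as long as this improves $\Gamma$ by a factor $1-1/(2\kappa)$.

Let $H^*$ be optimal, and let $S$ and $S^*$ be the two service costs. Treat the members of $H$ and $H^*$ as distinct sources. Superimpose the optimal assignment and the reversed current assignment, and decompose the result into weighted paths and cycles. A path starts in $H^*$ or at a supplier with spare supply. It ends in $H$ or at a supplier.

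Write new and old for the forward and backward lengths of a path or cycle. Their weighted sums are $S^*$ and $S$. Cycles, and paths that start at suppliers, can be applied to the current assignment, so they satisfy $\mathrm{new}\ge\mathrm{old}$.

Map each $o\in H^*$ to its nearest point $\eta(o)\in H$. Swap $o$ with $\eta(o)$ if it is the only point mapped there. Swap each other $o$ with a member of $H$ to which nothing is mapped. By counting, each member of $H$ is needed at most twice. A swap that amounts to a deletion is no better than some true swap.

When $o$ replaces $i$, apply all paths that start at $o$ and all other paths that end at $i$. If such a path starts at $o'\in H^*\setminus\{o\}$, feed it from $\eta(o')\ne i$. Since $D(o',\eta(o'))\le\mathrm{new}+\mathrm{old}$, every path of the second kind adds at most $2\,\mathrm{new}$ per unit. Summing over the $\kappa$ swaps gives
$$-\tfrac12\Gamma(H)\le S^*-S+4S^*+2\pi(H\setminus H^*)-\pi(H^*\setminus H)\le5\Gamma(H^*)-\Gamma(H).\qquad∎$$

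**Lemma 17.** *Suppose a packing of $n^*$ blocks has cost at most $\Phi$ and leaves unused weight at most 1 in every open ball of radius $\lambda$. Then we can find a packing of cost $O(\Phi)$ with at least $n^*-O(\Phi/\lambda)$ blocks.*

**Proof.** Apply Lemma 13 with the intervals $(-\infty,w_v]$, and with $b=w$, $\Lambda=\lambda$ and $\phi=0$. The given packing is a reference.

For a cell $K$, let $j_K$ be an integer nearest to $w(K)-\partial f(K)$, and let $m_K\in[-\frac12,\frac12]$ be the remainder. On the nodes we have
$$\zeta:=z^*-j=m-\partial h-s^*,\qquad\text{where }s^*=w-a^*\ge0.$$

A cell has $s^*(K)\le1$. So the distance of the integer $\zeta_K$ from $\{-1,0\}$ is at most $2|\partial h(K)|$. These distances sum to $O(\Phi/\lambda)$. We also have $F_K(z^*(K)-1)\le C_K$, by lowering $a^*$ by 1 at one point. Therefore
$$\sum_KF_K(j_K-1)=O(\Phi).\tag{2}$$

Lemma 7 gives $N(\zeta)=O(\Phi)$. In an optimal pairing, a positive unit at a thin point costs at least $\ell/6$ unless it is paired with a thin point. Cancel the pairs of thin points by adding their flows to $h$. This gives $\zeta'=m-\partial h'-s^*$, where $D(h')=O(\Phi)$ and the positive part of $\zeta'$ sums to $O(\Phi/\lambda)$.

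Let $H^*$ be the support of $\zeta'$. Since $\zeta'$ sums to $n^*-\sum_u j_u$,
$$|H^*|\le\|\zeta'\|_1\le\sum_uj_u-n^*+O(\Phi/\lambda).$$
Put $\pi_K=\tilde F_K(j_K)$ at cells and $\pi=0$ at thin points. Outside $H^*$ we have $\partial h'\le m$, and the cells there have $j_K=z^*(K)$. Hence $\Gamma(H^*)=O(\Phi)$.

Try all sizes in Lemma 16. We obtain $H$ with $|H|=|H^*|$ and $\Gamma(H)=O(\Phi)$, together with a flow $g$ that carries supplies to demands.

For $u\in H$, let $t_u$ be the amount that $u$ sends to distance at least $\ell/2$. Then $\sum t_u=O(\Phi/\lambda)$. Moreover $\partial g(u)-m_u\le\frac12+t_u$. For a cell this holds because all its edges are long. For a thin point it follows from Statement 2 of Lemma 13.

Decrease $j_u$ by $\lceil\frac12+t_u\rceil\le1+2t_u$ for each $u\in H$. Now $j_u+\partial(f+g)(u)\le w(u)$ at every node, and $\sum j_u\ge n^*-O(\Phi/\lambda)$. By (2) and the bound on $\Gamma(H)$, the new values satisfy $\sum_K\tilde F_K(j_K)=O(\Phi)$. Apply Lemma 14 with $G=f+g$, and then Lemma 15. ∎

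**Lemma 18.** *If a relaxed packing of size at least $n_0$ and cost at most $\Phi$ exists, we can find a packing of exactly $n_0$ blocks and cost $O(\Phi)$.*

**Proof.** By Lemma 15, some packing of $n_0$ blocks costs at most $\Phi_0=4\Phi$. For the analysis, extend it by repeatedly adding a cheapest block of unused weight. Let $\Phi_i$ be $\Phi_0$ plus the costs of the first $i$ additions, and let it be $\infty$ once no such addition is possible.

After $i$ additions, Lemma 17 applies for every $\lambda\le\Phi_{i+1}-\Phi_i$. Apply Lemma 5 with a large absolute constant $C$, and guess $\Phi_i$ and $\lambda$. We obtain a packing of cost $O(\Phi)$ with at least $n_0-T$ blocks. Meanwhile a packing of $n_0+T$ blocks and cost at most $\Phi_T=O(\Phi)$ exists.

Suppose $t\le T$ blocks are missing. Add a cheapest block of unused weight $t$ times. Before each addition, let $A$ be our current cost. The larger packing minus ours is a relaxed packing of our unused weight, with size more than $t$ and cost at most $\Phi_T+A$. By Lemma 15, the cheapest block costs at most $4(\Phi_T+A)/t$. So $\Phi_T+A$ grows by a factor of at most $e^4$ in total. Discard any surplus blocks. ∎

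### 5.3. Choosing the Weights

We first leave the total weight free.

**Lemma 19.** *If some admissible $a^*$ has $M(a^*)\le\Phi$, we can find an admissible $a$ with $M(a)=O(\Phi)$.*

**Proof.** Integer changes do not affect $M$, so assume $\phi:=\beta-\alpha\le1$. We may also assume that the modular flow $f^*$ for $a^*$ has $|f^*|\le\frac12$. Put $b=\alpha$.

If $\phi(V)<1$, apply Lemma 12 to $V$ with $\ell=\infty$. Otherwise define
$$\Lambda(v)=\max\big\{1,\ \min\{r:\phi(B(v,r))\ge1\}\big\}.$$
This function is 1-Lipschitz. The open ball of radius $\Lambda(v)$ has $\phi$-weight at most 1, and the closed ball has at least 1. Thus $(a^*,f^*)$ is a reference, and we apply Lemma 13.

*A facility location problem.* For a cell $K$, let $j_K$ minimize $\tilde F_K(j)$ over $|j-\alpha(K)|\le|V|^2+1$. This range contains $z^*(K)$, so $\sum_K\tilde F_K(j_K)=O(\Phi)$.

Let the opening cost $o_K$ be the smaller of $\Lambda(y_K)$ and the least value of $\tilde F_K(j)$ with $j\ne j_K$ in this range. For thin $v$, put $o_v=\Lambda(v)$. Define
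$$[A_u,A'_u]=[\alpha(u),\beta(u)]-\partial f(u)-j_u,$$
$$\Gamma(H)=\min\{D(g):\partial g(u)\in[A_u,A'_u]\text{ for }u\notin H\}.$$

We claim that some $H^*$ has $\Gamma(H^*)+o(H^*)=O(\Phi)$. Put $m'=a^*-\partial f-j$ on the nodes. Then $m'_u\in[A_u,A'_u]$, and $|m'|\le|m|+\phi$ at thin points. Also $\zeta:=z^*-j=m'-\partial h$.

By Statement 2 of Lemma 7 and flow duality, there are an integral flow $g'$ and an integral $\zeta'=\zeta-\partial g'$ with
$$D(g')+\sum_uq(u)|\zeta'_u|=O(\Phi).$$
We may delete the paths of $g'$ that start or end at a cell, because $q(v)\le D(v,K)$. So we may assume $\zeta'=\zeta$ at cells.

Let $H^*$ be the support of $\zeta'$. Outside it, $\partial(h+g')=m'$. A thin $v\in H^*$ has $o_v=O(q(v))$. A cell $K\in H^*$ has $z^*(K)\ne j_K$, so $o_K=O(C_K)$. This proves the claim.

Let $\Gamma^+$ keep only the constraints $\partial g(u)\ge A_u$, and let $\Gamma^-$ keep only $\partial g(u)\le A'_u$. By duality, $\Gamma(H)$ is the supremum of $\sum_u(A_u\psi^+(u)-A'_u\psi^-(u))$ over 1-Lipschitz $\psi$ that vanish on $H$. Therefore
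$$\Gamma^\pm(H)\le\Gamma(H),\qquad\Gamma(H^+\cup H^-)\le\Gamma^+(H^+)+\Gamma^-(H^-).$$
Minimizing $\Gamma^\pm+o$ is a facility location problem with free capacitated facilities and priced uncapacitated ones. Two applications of Theorem 6 give $H$ with $\Gamma(H)+o(H)=O(\Phi)$, and its flow $g$.

*Removing the residues.* Apply Lemma 14 with $G=f+g$, and reduce the numbers $r_u$ modulo 1. They vanish outside $H$, and $\sum_u\Lambda(y_u)|r_u|=O(\Phi)$.

Apply Lemma 3 to the points $y_u$, $u\in H$, with the radii $\Lambda(y_u)$. Move each residue to its selected point, at total cost $O(\Phi)$. The bound on $\sum\Lambda(y_u)|r_u|$ still holds, and the selected balls $Q=B(y_u,\Lambda(y_u))$ are disjoint.

Consider one such ball, with radius $\Lambda$ and residue $r$. We must change $a(Q)$ by an amount congruent to $-r$ modulo 1. The admissible totals on $Q$ form an interval $I$ of length at least 1, and changing the total by $t$ costs at most $\Lambda|t|$. So cost $\Lambda$ always suffices. This settles the case $o_u=\Lambda$.

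Otherwise $u$ is a cell $K\subseteq Q$ with a second triple, of sum $j'\ne j_K$ and cost $o_K$. Switch $a$ on $K$ to the weights of that triple. The total changes by $j'-j_K+\varepsilon$ for some $\varepsilon$. Use the flows of the two triples, and route their error vectors and $a-a^K$ to $y_K$. This realizes the switch and leaves an additional residue $\varepsilon$ at $y_K$. Its cost and $\Lambda|\varepsilon|$ are both
$$O\big(o_K+\tilde F_K(j_K)+\ell_K\|a-a^K\|_1\big),$$
and these bounds sum to $O(\Phi)$.

If $|r|+|\varepsilon|\ge\frac12$, we can afford the cost $\Lambda$ and need not switch. Otherwise $\phi(K)\le1$ forces $|j'-j_K|=1$. By symmetry suppose $j'=j_K+1$. Let $S$ be the total on $Q$ before the switch, so that $S$ and $S+1+\varepsilon$ lie in $I$.

If $S-r\in I$, change the total by $-r$ without switching. If not, then $S-r<\min I$, so $S+1-r\in I$. In that case switch, and then change the total by $-r-\varepsilon$. The last change costs at most $\Lambda(|r|+|\varepsilon|)$ in both cases. ∎

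**Theorem 20.** *Let $k$ be an integer. Suppose there are admissible vectors $a^1,a^2$ with $a^1(V)\le k\le a^2(V)$ and $M(a^1),M(a^2)\le\Phi$. Then we can find an admissible $a$ with $a(V)=k$, and a modular flow for it of cost $O(\Phi)$, in deterministic polynomial time.*

**Proof.** Take $a^0$ from Lemma 19, and let $k_0=a^0(V)$. Suppose $k_0>k$, and put $w=a^0-\alpha$. Since $a^0-a^1\le w$, a modular flow for $a^0-a^1$ gives a relaxed packing of size at least $k_0-k$ and cost $O(\Phi)$.

Find $k_0-k$ blocks by Lemma 18, and subtract their sum from $a^0$. If $k_0<k$, use $w=\beta-a^0$ and $a^2$ instead, and add the blocks. Theorem 11 supplies the flow. ∎

## 6. Approximation Algorithm for Size-Bounded $k$-Means

In this section, nodes are weighted points of $\mathbb R^d$, possibly coincident. The metric $c$ is the shortest path metric for the edge lengths $\|u-v\|^2$. Balls and distances are Euclidean. The *quadratic cost* of a block uses squared distances to its center.

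We use three facts.

- If the points move with total squared displacement $A$, then a clustering of cost $\Phi$ has cost at most $2\Phi+2A$ afterwards, and conversely.
- Moving a center to the nearest point that it serves multiplies the cost by at most 4.
- Suppose node $v$ holds $n_v$ points and has weight $a_v\ge n_v/U$, and the weights are split into $k$ blocks. Spread each weight evenly over the points of its node. Then each block receives at most $U$ points fractionally, and at least $L$ if $a_v\le n_v/L$ for all $v$. Flow integrality gives a clustering with the same bounds, whose cost is at most $U$ times the quadratic cost.

### 6.1. From Flows to Clusters

**Lemma 21.** *If all weights are at least $1/8$, we can split $a$ into blocks of quadratic cost $O(M(a))$.*

**Proof.** Use Theorem 11 and pass to a basic solution. This gives a modular flow on a forest with squared edge lengths. Root each tree. Let $R_v$ be the fractional part of the weight of the subtree of $v$. The edge above $v$ carries at least $\min(R_v,1-R_v)$.

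Working upward, we put the weight of each subtree into blocks, except for a *leftover* of weight $R_v$. At $v$, form a pool from its own weight and the leftovers of the children $w$ with $R_w\le\frac12$.

Order the other children $w_1,w_2,\dots$ by increasing edge length $c_i$, and put $\epsilon_i=1-R_{w_i}$. Add the leftovers of $w_1,\dots,w_j$ to the pool, for the least $j\ge0$ that makes the pool at least $\sum_{i>j}\epsilon_i$. The surplus is congruent to $R_v$ modulo 1, so it is at least $R_v$.

Take the leftover of $v$ from the shallowest weight in the pool. Use the pool to complete the leftover of each $w_i$, $i>j$, to a block centered at $w_i$. Split the rest into blocks centered at $v$.

If $j\ge1$, minimality gives $\sum_{i\ge j}\epsilon_i>\frac18+\frac{j-1}2\ge\frac j8$. Hence $\sum_{i\le j}c_i\le8\sum_{i\ge j}\epsilon_ic_i$. So the total use of the edges costs at most 9 times the flow.

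By induction, the leftover of $v$ has weight at least $\min(R_v,\frac{i+1}8)$ within depth $i$ below $v$. Thus no weight travels more than 9 edges. By Cauchy–Schwarz, the quadratic cost is at most 81 times the cost of the flow. ∎

**Lemma 22.** *Fix a constant $\kappa$. Let $\rho_v$ be the least radius such that $B(v,\rho_v)$ has weight at least $1/8$. Let $s_v$ be the distance from $v$ to its $\kappa$-th nearest other node, or $\infty$ if there is none. If $\rho_v\le\kappa s_v$ for all $v$, we can split $a$ into blocks of quadratic cost $O(M(a))$.*

**Proof.** Take an optimal modular flow on the edges of squared length. We first show that $\sum a_v\rho_v^2=O(M(a))$.

Let $\rho_v>0$, and put $r=\min(\rho_v,s_v/2)\ge\rho_v/(2\kappa)$. The ball $B^\circ(v,r)$ has at most $\kappa$ nodes and weight less than $1/8$. Among their distances from $v$, together with $r$, there is a gap of at least $r/\kappa$. Let $S$ be the set of nodes before the gap. Edges leaving $S$ have Euclidean length at least $r/\kappa$, and together they carry at least $a(S)\ge a_v$.

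Charge $a_v\rho_v^2$ to these edges. An inner end $u$ has $\|u-v\|<s_v/2$, and hence $\|u-v\|<s_u$. So each end of an edge is charged by at most $\kappa$ nodes. This proves the bound.

Select *hubs* by Lemma 3 with the radii $\rho_v$, and move all weight to the nearest hubs. This has quadratic cost $O(M(a))$, and each hub has weight at least $1/8$. By Lemma 4, the new weights split into blocks of $c$-cost $O(M(a))$. At twice that cost, the centers can be placed at hubs.

It remains to see that paths between hubs can be restricted to hubs. A simple path with fewer than $2\kappa$ edges can be replaced by one edge. Cut a longer path into segments of between $\kappa$ and $2\kappa$ edges. A segment starting at $v$ reaches distance $s_v$, so it costs at least $s_v^2/(2\kappa)$. There is a hub within $2\kappa s_v$ of $v$. Visiting only these hubs therefore increases the cost by a constant factor. Now apply Lemma 21 to the hubs. ∎

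**Lemma 23.** *Let $U\le2L$. Suppose that clusterings with sizes in $[L,U]$ and cost at most $\Phi$ exist both with at most $k$ clusters and with at least $k$ clusters. Then we can find one with exactly $k$ clusters and cost $O(\Phi)$.*

**Proof.** Let $\rho_p$ be the least radius of a ball about $p$ that contains at least $L/2$ points. Markov's inequality within each cluster gives $\sum\rho_p^2\le4\Phi$. By Lemma 3, we can move the points at cost $O(\Phi)$ to nodes that hold $n_v\ge L/2$ points each.

Use the intervals $[n_v/U,n_v/L]$. In each given clustering, let the points of a cluster of size $s$ have weight $1/s$. This gives an admissible vector with $M=O(\Phi/L)$. Apply Theorem 20. All weights are at least $1/4$, so Lemma 21 applies. The resulting clustering costs $O(U\Phi/L)=O(\Phi)$. ∎

### 6.2. Upper Bounds Only

**Lemma 24.** *Suppose a clustering with at most $k$ clusters, all of size at most $U$, has cost at most $\Phi$. Then we can find such a clustering of cost $O(\Phi)$.*

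**Proof.** Give each point mass $1/U$, and scale costs accordingly. Merging clusters of masses $a,a'$ whose centroids are at distance $t$ adds at most $\min(a,a')t^2$ to the cost.

For the analysis, start from the given clustering and repeatedly make the cheapest merge that keeps the mass at most 1. Let $\Phi_i$ be $\Phi$ plus the first $i$ increases, and let it be $\infty$ once no merge is possible. Take $i$ and $T$ from Lemma 5, with a large absolute constant $C$. Guess $\Phi_i$, and guess $\lambda\le\Phi_{i+1}-\Phi_i$ within a factor 2. If the difference is huge or infinite, take $\lambda$ to be a large enough multiple of $\Phi_i$.

Steps 1 and 2 find a clustering of cost $O(\Phi_i)$ with $k+t$ clusters, where $t=O(\Phi_i/\lambda)$. Step 3 removes the excess.

*Step 1: choosing nodes.* For $v\in\mathbb R^d$, define the 1-Lipschitz function
$$r(v)=\inf\big\{r>0:\ \text{the mass of }B(v,r)\text{ is at least }\min(\tfrac14,\lambda/r^2)\big\}.$$

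Consider the clustering after $i$ merges. Call a cluster with centroid $y$ and mass $a$ *tight* if $r(y)>0$ and at least half its mass lies within $r(y)/100$ of $y$. Then $a<\frac12$ and $a<8\lambda/r(y)^2$.

Two tight clusters can be merged, and the merge costs at least $\lambda$. So their centroids $y,y'$ are more than $\max(r(y),r(y'))/3$ apart. Replace each tight centroid by the nearest point of its cluster. The separation remains at least $\max(r(y),r(y'))/4$.

In a cluster that is not tight, the mass-weighted sum of $r(p)^2$ is at most a constant times its cost. Add the input points selected by Lemma 3 with the radii $r(p)$. We now have a set of input points that serves all points at cost $O(\Phi_i)$, ignoring sizes. It has at most two members in each ball $B(p,r(p)/10)$, $p\in P$.

Solve the usual linear relaxation for choosing such a set. It has an opening variable at each input point, and requires total opening at most 2 in each of these balls. Let $\rho_p^2$ be twice the average squared distance at which $p$ is served. Then $B(p,\rho_p)$ has opening at least $\frac12$.

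Select the nodes by Lemma 3 with the radii $\rho_p$, and move every point to its nearest node. This costs $O(\Phi_i)$. Moreover,
$$B(v,r(v)/20)\text{ contains at most four nodes, for every node }v.\tag{3}$$
Indeed, if a node $u$ in this ball has $\rho_u>r(v)/20$, then it is the only one. Otherwise the disjoint balls $B(u,\rho_u)$ all lie in $B(v,r(v)/10)$.

*Step 2: a few extra clusters.* Apply Theorem 20 with the intervals $[n_v/U,\ n_v/U+k]$ and total $k$. The given clustering supplies a suitable vector: fill each cluster to weight 1 at a center placed at a node, and add integers as needed. We obtain weights with a modular flow of cost $F=O(\Phi_i)$, which we expand into edges of squared length.

Scan the nodes by increasing $r(v)$. If $B(v,8r(v))$ has weight less than $1/8$, add weight 1 at $v$. By (3), Lemma 22 then applies with $\kappa=160$. It remains to count the additions.

Suppose we add weight at $v$, and put $r=r(v)$. Every node $u\in B(v,4r)$ has $r(u)>r/2$. Otherwise $u$ was scanned earlier, and $B(u,8r(u))\subseteq B(v,8r)$ already has weight at least $1/8$. The input points of $B(v,r)$ have moved into $B(v,2r)$. Their mass is less than $1/4$, so it is at least $\lambda/r^2$.

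Let $S$ be the set of nodes reachable from $B(v,2r)$ by steps shorter than $r/200$. By (3), at most four nodes are reachable from each starting node. So $S\subseteq B(v,3r)$, and its weight lies in $[\lambda/r^2,\frac18]$. The flow on the edges leaving $S$ therefore costs at least $\lambda/40000$.

The sets $S$ for different additions are disjoint, since a later $v'$ is more than $8r(v')$ from $v$. Hence there are $t=O(F/\lambda)$ additions. Lemma 22 gives at most $k+t$ clusters of cost $O(\Phi_i)$.

*Step 3: removing the excess.* We may assume there are exactly $k+t$ clusters, with $t\ge1$. By the choice of $C$, we have $3t\le T$. The clustering after $T$ merges has at most $k-3t$ clusters and costs $O(\Phi)$.

Move the points of our clusters to their centroids, and use these as the nodes. Apply Theorem 20 as in Step 2, now with total $k-3t$. We obtain weights $a$ with $M(a)=O(\Phi)$.

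Let $s_v$ be the distance from $v$ to its nearest other node. Let $Z$ be the set of nodes for which $B(v,s_v)$ has weight less than $1/8$. The edges at $v\in Z$ carry at least $a_v$, so $\sum_{v\in Z}a_vs_v^2=O(\Phi)$.

If $|Z|\le3t$, add weight 1 at each node of $Z$. Lemma 22 with $\kappa=1$ gives at most $k$ clusters.

If $|Z|>3t$, join each $v\in Z$ to its nearest node, breaking ties consistently and keeping one arc of each mutual pair. This is a forest in which every node has mass less than $1/8$ and every arc points to a parent. Repeatedly remove a deepest leaf together with a sibling, or with its parent if it has no sibling. This yields at least $|Z|/3>t$ disjoint pairs. Merging a pair costs at most twice the sum of $a_vs_v^2$ over its members in $Z$. Merge $t$ of these pairs. ∎

### 6.3. Both Bounds

**Theorem 25.** *The size-bounded $k$-means problem has a deterministic polynomial time algorithm whose approximation ratio is an absolute constant.*

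**Proof.** Guess $\Phi\ge\mathrm{OPT}$. If $U\le2L$, use Lemma 23. So assume $U>2L$.

Splitting a cluster never increases the cost. By splitting the optimal clusters, we see that a clustering with sizes in $[L,2L]$, at least $k$ clusters, and cost at most $\Phi$ exists. Try every number of clusters in Lemma 23 to find a clustering with sizes in $[L,2L]$ and cost $O(\Phi)$. Move its points to their centroids. Each resulting node holds at least $L$ points.

Take the at most $k$ centers given by Lemma 24 for the original points. Compute a basic optimal assignment of the moved points to these centers, with capacity $U$. It is integral and costs $O(\Phi)$. Its support is a forest, and each tree has at most one center that is not full. Discard the empty centers.

If a center has fewer than $L$ points, move it to the nearest node $v$ that it serves. Give it further points of $v$, at no cost, until it has $L$. These points come from full clusters of the same tree, and each of those keeps at least $U-L\ge L$ points. We now have at most $k$ clusters, with sizes in $[L,U]$ and cost $O(\Phi)$.

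Split clusters of size at least $2L$ into two parts of size at least $L$, one at a time, and stop if the count reaches $k$. If it never does, we have a clustering with sizes in $[L,2L]$, fewer than $k$ clusters, and cost $O(\Phi)$. A clustering with these sizes and at least $k$ clusters was exhibited above. So Lemma 23 gives exactly $k$ clusters, with sizes in $[L,2L]\subseteq[L,U]$ and cost $O(\Phi)$. ∎

**Corollary 26.** *The following problems have deterministic polynomial time approximations with an absolute constant ratio.*

1. *The $c$-balanced $k$-means problem, where $c\ge1$ is part of the input.*
2. *Uniform capacitated $k$-means.*
3. *Metric $k$-median with exactly $k$ clusters of sizes in $[L,U]$, where the centers are input points and different clusters may share a center.*

**Proof.** For Statement 1, try every feasible $L$ with $U=\lfloor cL\rfloor$. Statement 2 is Lemma 24.

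For Statement 3, apply Theorem 20 directly to the input metric, and obtain blocks from Lemma 4. The intervals $[1/U,1/L]$ give the analogue of Lemma 23, and the intervals $[1/U,\ 1/U+k]$ give the analogue of Lemma 24. The proof of Theorem 25 then applies with distances in place of squared distances and centers in place of centroids. ∎
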